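# Certifying Cluster Membership in Offline Preference Learning with Label-Guided Active Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering lets a user with poorly covered preference data borrow from similar users, provided the connection can be trusted. The connection rule of Liu et al. (2026) grants this only when the user's own data already cover every feature direction. We determine how many active comparisons are needed to certify that a user belongs to an established cluster. For queries in the unit ball, we find the smallest certifiable preference gap up to absolute constants, for every bounded fixed offline design, query budget and confidence level. Offline and active data turn out to multiply. With $m$ evenly spread offline comparisons in dimension $d$ and gap $\gamma$, the optimal budget is of order $d^2/(\gamma^4m)$ throughout $d/\gamma^2\lesssim m\lesssim d^{3/2}/\gamma^2$. Attaining it requires choosing queries from the offline *labels*. Ignoring them costs a factor of up to $\sqrt d$, and targeting the least-covered direction costs a factor of up to $d$. For arbitrary query sets, a convex program gives the certifiable gap up to logarithmic factors.

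## 1. Introduction

Pairwise comparisons are a standard way to learn what a user wants, but one user's offline log is often too small to cover the feature space. Liu et al. (2026) propose two remedies. Off-C²PL pools the data of users whose estimated preferences are confidently close. ADA-Off-C²PL then spends a few active queries on the least-covered directions of the pooled data.

The first remedy has a circular feature. To connect a user across a heterogeneity gap $\gamma$, it needs that user's own Gramian matrix to have minimum eigenvalue of order $d/\gamma^2$. The users who most need to borrow coverage therefore stay isolated. The active phase does not help them connect, since it runs after the graph is fixed. This suggests another use for the queries:

*Given a poorly covered offline log, how many active comparisons does it take to certify that its owner may be pooled with a cluster, and which comparisons should they be?*

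A log can be too weak to reveal *whether* the user differs from the cluster and still indicate *where* a difference would lie. Suppose its Gramian matrix is $\lambda I$ with $1\ll\gamma^2\lambda\ll\sqrt d$. No offline test then detects every discrepancy of size $\gamma$. Yet the direction of the offline residuals has squared correlation about $\gamma^2\lambda/d$ with the discrepancy, against $1/d$ for a random direction. We show that querying along such hints is optimal.

**Contributions.** (i) For pure offline data, Section 3 gives the optimal certification radius for every bounded fixed design. The main challenge is that the sigmoid mixes strongly and weakly covered directions. We undo this with an exact kernel lift, and need no condition on leverage or conditioning.

(ii) For the hybrid setting with unit-ball queries, Section 4 gives the optimal radius as an explicit function of the offline spectrum. The main challenge is a lower bound against learners whose queries depend on all labels. The result separates such learners polynomially from all that ignore the offline labels when querying. By contrast, adaptivity does not improve the detection rate when there are no offline data (Arias-Castro, 2012).

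(iii) Section 5 removes the unit-ball assumption at a logarithmic cost. It also shows that polynomial gains from the offline labels require a superpolynomially large query set.

Appendix A compares these results with earlier work.

## 2. Setting

**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, $B^+$ for the pseudoinverse, and $\circ$ for the entrywise product. The letter $g$ denotes a standard Gaussian vector. The symbols $c,C$ denote positive absolute constants, which may change between occurrences unless subscripted. Let $\sigma(x)=1/(1+e^{-x})$ and $\kappa=\sigma'(2)>1/10$. Throughout, $\delta\in(0,1/10]$ and $L=\log(1/\delta)$.

We use the Bradley–Terry–Luce model of Liu et al. (2026). The test user has a preference vector $\theta$ in the unit ball $\Theta\subset\mathbb R^d$. A comparison with feature difference $z$, where $\|z\|\le2$, returns an independent label $y\sim\mathrm{Bernoulli}(\sigma(\theta^\top z))$.

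The user's offline log has fixed differences $z_1,\dots,z_m$, which form the rows of $X\in\mathbb R^{m\times d}$. Its Gramian matrix $M=X^\top X$ has orthonormal eigenvectors $q_j$ and eigenvalues $\lambda_j\ge0$. The learner may ask up to $N$ further comparisons, adaptively and with randomization. They come from a compact symmetric set $\mathcal Z$ of feature differences that contains a nonzero vector.

A cluster has preference vector $\theta_0\in\Theta$, and we put $\Delta=\theta-\theta_0$. The main text treats $\theta_0$ as known. Appendix B handles several clusters with estimated vectors.

**Definition 2.1 (Certifier).** A *$(\gamma,\delta)$-certifier* outputs "connect" or "separate". It connects with probability at least $1-\delta$ if $\Delta=0$. It separates with probability at least $1-\delta$ for every $\theta\in\Theta$ with $\|\Delta\|\ge\gamma$. It is *label-blind* if its queries do not depend on the offline labels. Its queries may still depend on $X$ and on earlier active answers, and its decision may use everything.

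**Remark 2.2 (Relation to the user graph).** The two requirements say that homogeneous neighbors are connected and heterogeneous ones are not. The user is not promised to belong to any known cluster. Since $\theta_0$ is given, our lower bounds hold however much data the neighbors supply.

## 3. Certification with Pure Offline Data

### 3.1. Algorithm Design: Off-Lift

Let $\omega_i=\theta_0^\top z_i$, and let $r_i=y_i-\sigma(\omega_i)$ be the offline residuals. Write

$$r_i=b_i+\xi_i,\qquad b_i=\sigma(\omega_i+a_i)-\sigma(\omega_i),\qquad a_i=z_i^\top\Delta .$$

The $\xi_i$ are independent and centered. In a linear model we would have $b=a$, and a quadratic form in $r$ would estimate $a^\top Ka$ for any chosen $K\succeq0$. Here the ratios $a_i/b_i$ depend on the unknown $\Delta$. The next lemma writes them as inner products with known vectors.

**Lemma 3.1 (Lift).** *There are vectors $f_i$ in a Hilbert space, depending only on $(z_i,\theta_0)$, and a vector $\psi$, depending only on $\Delta$, such that $\|f_i\|\le1$, $\|\psi\|\le100$ and $a_i=b_i\langle f_i,\psi\rangle$ for all $i$.*

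The kernel $\Phi_{ij}=\langle f_i,f_j\rangle$ is an explicit, geometrically convergent series (Appendix C.1). Put $\tau(K)=\sqrt L\|K\|_F+L\|K\|_{\rm op}$.

**Algorithm 1: Off-Lift**

1. **Input** an $m\times m$ matrix $K\succeq0$.
2. Set $\tilde K=K\circ\Phi$, and let $D$ be its diagonal part.
3. Compute $T=r^\top(\tilde K-D)r+\|X^\top Dr\|$.
4. **Output** "separate" if $T>C_1\tau(K)$, and "connect" otherwise.

Removing the diagonal centers the quadratic form. The second term recovers the signal lost by that removal.

### 3.2. Theoretical Results for Algorithm 1

**Lemma 3.2 (Guarantee of Off-Lift).** *If $\Delta=0$, Algorithm 1 connects with probability at least $1-\delta/4$. If $\Delta^\top X^\top KX\Delta>C_2\tau(K)$, it separates with probability at least $1-\delta/4$.*

**Theorem 3.3.** *Let $N=0$ and*

$$\gamma_{\rm off}^2=\max\{\sqrt L\,\|M^{-1}\|_F,\ L\|M^{-1}\|_{\rm op}\},$$

*with $\gamma_{\rm off}=\infty$ for singular $M$. If $\gamma\ge C\gamma_{\rm off}$, Algorithm 1 with $K=XM^{-2}X^\top$ is a $(\gamma,\delta)$-certifier. If $\|\theta_0\|\le1/2$ and $\gamma\le c\min\{\gamma_{\rm off},1\}$, none exists.*

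At constant confidence, the requirement $d/\lambda_{\min}(M)\lesssim\gamma^2$ thus improves to $\|M^{-1}\|_F\lesssim\gamma^2$, a gain of at least $\sqrt d$. A single uncovered direction still makes certification impossible, which motivates active queries.

## 4. Certification with Active Data-Augmentation

In this section $\mathcal Z$ is the unit ball, as in Lemma 4.3 of Liu et al. (2026).

### 4.1. Algorithm Design: Hint-Probe

For a radius $\rho$, we split the eigenvectors of $M$ into three groups:

- *uncovered*, with $\lambda_j<L/\rho^2$;
- *hinted*, with $L/\rho^2\le\lambda_j\le N$;
- *covered*, the rest.

Let $\Pi_0,\Pi_1,\Pi_2$ be the corresponding orthogonal projections.

**Hint Construction.** For a $d\times m$ matrix $A$ with columns $A_i$, define

$$H(A)=\sum_{i,j}r_ir_j\Phi_{ij}A_iA_j^\top\succeq0. \tag{1}$$

This is the lifted version of $(Ar)(Ar)^\top$.

**Probing.** The routine $\mathrm{Probe}(\nu,p,t,\delta')$ draws $R=\lceil C\log(1/\delta')/p\rceil$ independent directions from a distribution $\nu$. It asks each one $\lceil C\log(2/p)/t^2\rceil$ times. A direction $z$ is flagged if its mean answer differs from $\sigma(\theta_0^\top z)$ by more than $\kappa t/2$. The routine raises an alarm if at least $Rp/2$ directions are flagged. For nonzero $\Sigma\succeq0$, let $\nu_\Sigma$ be the law of $h/\|h\|$ with $h\sim\mathcal N(0,\Sigma)$.

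**Algorithm 2: Hint-Probe**

1. **Input** $\gamma,\delta,N$. Form $\Pi_0,\Pi_1,\Pi_2$ at radius $\rho=\gamma/C_0$.
2. Run Algorithm 1 with $K=X\Pi_2(M^+)^2X^\top$. If it separates, output "separate".
3. Set $A=\Pi_1M^+X^\top$ and $H=H(A)$. If $\operatorname{tr}H>C_3N\rho^4/L$, output "separate".
4. For each nonzero $\Sigma\in\{\Pi_0,H\}$, run $\mathrm{Probe}(\nu_\Sigma,1/3,\sqrt{C_4L/N},\delta/4)$. On an alarm, output "separate".
5. **Output** "connect".

All queries are chosen in one batch, after the offline labels have been read.

### 4.2. Theoretical Results for Algorithm 2

**Lemma 4.1 (Hint alignment).** *For every fixed $A$ and $\theta\in\Theta$, with probability at least $1-\delta^2$,*

$$\|\Delta\|_{H(A)}\ge\tfrac1{100}\Delta^\top AX\Delta-\sqrt L\,\|A^\top\Delta\|.$$

Define the effective information of direction $j$ and the critical radius by

$$\mathcal I_j(\rho)=\begin{cases}N,&\rho^2\lambda_j<L,\\ \rho^2\lambda_j(N+\lambda_j),&\rho^2\lambda_j\ge L,\end{cases}\qquad \gamma_*=\inf\Big\{\rho>0:\sum_{j=1}^d\frac1{\mathcal I_j(\rho)}\le\frac{\rho^2}L\Big\}. \tag{2}$$

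Each $\mathcal I_j$ is nondecreasing and right-continuous. Hence the inequality in (2) holds exactly for $\rho\ge\gamma_*$.

**Theorem 4.2.** *Fix any offline design, any $N\ge0$ and any $\delta\le1/10$.*

*(a) If $C_0\gamma_*\le\gamma\le2$, Algorithm 2 is a $(\gamma,\delta)$-certifier with at most $N$ queries.*

*(b) If $\|\theta_0\|\le1/2$ and $\gamma\le c_0\min\{\gamma_*,1\}$, no $(\gamma,\delta)$-certifier with $N$ queries exists, even with full adaptivity.*

For $\gamma>2$ there is nothing to certify. The term $\rho^2\lambda_jN$ in (2) is the interaction between the two data sources: in a hinted direction, the offline log multiplies the budget by $\rho^2\lambda_j$.

**Corollary 4.3 (Product law).** *Let $M=\lambda I$, $\delta=1/10$, $\|\theta_0\|\le1/2$, $\gamma\le c$ and $\gamma^2\lambda\le c\sqrt d$. Up to absolute constants, the smallest budget that admits a certifier is:*

*(a) $d/\big(\gamma^2(1+\gamma^2\lambda)\big)$ for unrestricted learners;*

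*(b) $d/\gamma^2$ for label-blind learners;*

*(c) $d^{3/2}/\gamma^2$ for learners that always query a unit eigenvector of least eigenvalue of the current Gramian matrix, with ties broken independently of the labels.*

*If instead $\gamma^2\lambda\ge C\sqrt d$, no queries are needed.*

The rule in (c) is the selection rule of ADA-Off-C²PL on the unit ball. For unit-norm offline features we have $m=d\lambda$, so (a) reads $mN\asymp d^2/\gamma^4$ once $m\ge d/\gamma^2$. Just below the offline threshold, the three budgets are of order $\sqrt d/\gamma^2$, $d/\gamma^2$ and $d^{3/2}/\gamma^2$.

## 5. Certification with Arbitrary Query Sets

For general $\mathcal Z$ and $S\succeq0$, define

$$F(S)=\|M^{1/2}SM^{1/2}\|_F,\qquad s(S)=\max_{z\in\mathcal Z}z^\top Sz,\qquad w(S)^2=\mathbb E\max_{z\in\mathcal Z}(z^\top SM^{1/2}g)^2 .$$

These measure how visible a random discrepancy with covariance $S$ is to the offline log, to unguided queries, and to guided queries. Consider the convex program

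$$\gamma_{\mathcal Z}^2=\sup\{\operatorname{tr}S:\ S\succeq0,\ F(S)\le1,\ Ns(S)\le1,\ \sqrt N\,w(S)\le1\}. \tag{3}$$

Let $\gamma_{\rm bl}^2$ be the same supremum without the last constraint, and let $\ell=\log((m+N+d)/\delta)$.

**Theorem 5.1.** *(a) A $(\gamma,\delta)$-certifier with $N$ queries exists if $\gamma\ge C\ell^2\gamma_{\mathcal Z}$. None exists if $\|\theta_0\|\le1/2$ and $\gamma\le c_0\min\{\gamma_{\mathcal Z},1\}$.*

*(b) The same holds for label-blind certifiers, with $\gamma_{\rm bl}$ in place of $\gamma_{\mathcal Z}$.*

*(c) If $\mathcal Z$ is finite, then $\gamma_{\mathcal Z}\le\gamma_{\rm bl}\le C(\log|\mathcal Z|)^{1/4}\gamma_{\mathcal Z}$.*

Up to logarithms, the last constraint in (3) therefore captures the whole value of reading the offline labels before querying.

## 6. Conclusion

We characterized when a poorly covered user can be safely connected to an established cluster. Optimal queries follow the offline residuals, and they can be far fewer than the queries needed to repair coverage. Open problems include certifying an edge between two users who are both poorly covered, allowing adaptively logged offline data, and removing the logarithms from Theorem 5.1. We make no claim of computational efficiency for general $\mathcal Z$.

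# Appendix

Appendix A covers related work, Appendix B treats estimated cluster vectors, Appendix C contains the proofs, and Appendix D collects technical lemmas.

## A. Related Works and Comparisons of Main Results

**Clustering of Bandits.** Gentile et al. (2014), Wang et al. (2025) and Liu et al. (2026) decide edges by comparing parameter estimates. Li et al. (2020) use a homogeneity test under linear rewards. Thuot et al. (2024) and Graf et al. (2025) study active clustering with full-vector and single-coordinate observations, without an offline log.

**Signal Detection.** For Gaussian observations at constant confidence, the Frobenius rate in Theorem 3.3 is classical (Baraud, 2002; Laurent et al., 2012). Logistic detection results such as Mukherjee et al. (2015) and Ma et al. (2021) concern sparse alternatives under structured or random designs. What is new in Theorem 3.3 is that the Gaussian rate holds for binary comparisons on every bounded design.

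Without offline data, Arias-Castro (2012) shows that repeating a few random directions attains the optimal budget $d/\gamma^2$. Maiti et al. (2026) use the same device to estimate a norm. Our treatment of the uncovered directions follows theirs.

**Offline-to-Online Learning.** Chandak et al. (2026) characterize simple regret for fixed designs with offline data. They show that, on the unit ball under equal or partial coverage, such designs are optimal even among adaptive learners. Corollary 4.3 shows that certification behaves differently already under equal coverage.

**Borrowed Ideas.** Estimating a direction and then testing along it is standard (Kim & Ramdas, 2024). It is used for purely online norm estimation in arXiv:2612.11476. A product trade-off between two passive samples appears in Gerber & Polyanskiy (2024). Representing analytic functions of $z^\top\Delta$ in a tensor space follows Shalev-Shwartz et al. (2011); we apply it to the reciprocal secant slope of $\sigma$. The multi-scale probe in Appendix C.7 is Levin's work-investment strategy (Goldreich, 2017). To our knowledge, the characterizations (2) and (3) and the separation from label-blind learners are new.

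*Table 1. Queries needed for certification in the setting of Corollary 4.3.*

| Method | Budget |
|---|---|
| Connection rule of Liu et al. (2026), applied after augmentation | at least $d^2/\gamma^2$, up to logarithms |
| Least-covered-direction queries with the best test | $d^{3/2}/\gamma^2$ |
| Repeated random directions, optimal among label-blind learners | $d/\gamma^2$ |
| **Algorithm 2, optimal among all learners** | $d/\big(\gamma^2(1+\gamma^2\lambda)\big)$ |

## B. Robustness to Estimated Vectors and Multiple Clusters

Let $\mathcal Z$ be the unit ball. Let $\theta^1,\dots,\theta^J\in\Theta$ be pairwise at distance at least $\gamma$, where $\gamma\le2$. The test user either equals one of them or is *new*, meaning at distance at least $\gamma$ from all of them. Put $\delta_J=\delta/(2J)$ and $L_J=\log(1/\delta_J)$.

**Corollary B.1.** *Suppose the learner has fixed estimates $\hat\theta^j\in\Theta$ with $\|\hat\theta^j-\theta^j\|_{M+NI}^2\le L_J$ for all $j$. Suppose $\gamma\ge C\gamma_*$, with $\gamma_*$ computed at confidence $\delta_J$. Then $2N$ queries suffice to output the user's cluster, or to declare correctly that the user is new, with probability at least $1-\delta$.*

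For a member of cluster $j$, the greedy policy for $\hat\theta^j$ has suboptimality at most $2\|\hat\theta^j-\theta^j\|$, because feature differences have norm at most 2.

Let $\tilde M^j$ be the Gramian matrix of the cluster's own data. The norm-constrained MLE satisfies $\|\hat\theta^j-\theta^j\|^2_{\tilde M^j}\le C(d+L_J)$ with probability $1-\delta_J$ (Zhu et al., 2023, Lemma 3.1). On these events, the hypothesis on the estimates holds when $\tilde M^j\succeq C(1+d/L_J)(M+NI)$. A member then obtains the pooled rate $\tilde O\big(\sqrt{d/\lambda_{\min}(\tilde M^j)}\big)$ even if $M$ is singular.

## C. Detailed Proofs

### C.1. Proof of Lemma 3.1

Since $\sigma(x)=\frac12+\frac12\tanh\frac x2$,

$$\sigma(\omega+a)-\sigma(\omega)=\frac{\sinh(a/2)}{2\cosh(\omega/2)\cosh((\omega+a)/2)} .$$

Expanding the last hyperbolic cosine gives $a=(\sigma(\omega+a)-\sigma(\omega))\,Q_\omega(a)$, where

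$$Q_\omega(a)=(1+\cosh\omega)\,a\coth(a/2)+a\sinh\omega .$$

For $|a|<2\pi$ we have $a\coth(a/2)=2+4\sum_{k\ge1}(-1)^{k+1}\zeta(2k)(a/2\pi)^{2k}$. Also $4\zeta(2)(1+\cosh2)<32$ and $6\sinh2<32$. Hence, for $|\omega|\le2$,

$$Q_\omega(a)=\sum_{k\ge0}\beta_k(\omega)a^k,\qquad|\beta_k(\omega)|\le32\cdot6^{-k}.$$

This applies because $|\omega_i|\le2$ and $|a_i|\le4$. In $\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes k}$, define

$$f_i=\tfrac1{60}\bigoplus_k\beta_k(\omega_i)\big(\tfrac52z_i\big)^{\otimes k},\qquad\psi=60\bigoplus_k\big(\tfrac25\Delta\big)^{\otimes k}.$$

Then $\langle f_i,\psi\rangle=Q_{\omega_i}(a_i)$. Moreover,

$$\|f_i\|^2\le\tfrac{1024}{3600}\sum_k(25/36)^k<1,\qquad\|\psi\|^2\le3600\sum_k(16/25)^k=10^4 .$$

The kernel is $\Phi_{ij}=\frac1{3600}\sum_k\beta_k(\omega_i)\beta_k(\omega_j)(\frac{25}4z_i^\top z_j)^k$. ∎

### C.2. Proof of Lemma 3.2

Apply the Schur product theorem to $K$ and to $\|K\|_{\rm op}I-K$. This gives $0\preceq\tilde K\preceq\|K\|_{\rm op}I$, and the same bounds follow for $D$. Since $|\Phi_{ij}|\le1$, we also have $\|\tilde K\|_F\le\|K\|_F$.

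Put $u=b^\top\tilde Kb$, $v=b^\top Db$ and $\tau=\tau(K)$. By Lemma D.1, the following hold together with probability at least $1-\delta/4$:

$$|\xi^\top(\tilde K-D)\xi|\le C\tau,\qquad\|X^\top D\xi\|\le C\sqrt L\,\|X^\top D\|_F\le C\tau,$$

$$2|b^\top(\tilde K-D)\xi|\le C\sqrt{L\|K\|_{\rm op}}\,(\sqrt u+\sqrt v)\le\tfrac{u+v}2+C\tau .$$

If $\Delta=0$, then $b=0$ and $T\le C_1\tau$ for a suitable $C_1$.

In general $a_ib_i\ge4b_i^2$, since $\sigma$ is increasing and $\frac14$-Lipschitz. With $\|\Delta\|\le2$, this gives

$$\|X^\top Db\|\ge\tfrac12\sum_iD_{ii}a_ib_i\ge2v .$$

Therefore $T\ge(u-v)-\frac{u+v}2+2v-C\tau\ge\frac u2-C\tau$.

Finally, write $K_{ij}=\langle k_i,k_j\rangle$. Contracting the second tensor factor with $\psi$ and using Lemma 3.1,

$$u=\Big\|\sum_ib_i\,k_i\otimes f_i\Big\|^2\ge10^{-4}\Big\|\sum_ib_i\langle f_i,\psi\rangle k_i\Big\|^2=10^{-4}a^\top Ka .$$

Since $a=X\Delta$, the claim follows for $C_2$ large enough. ∎

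### C.3. Proof of Lemma 4.1

Let $x_i=A_i^\top\Delta$. By (1), the Cauchy–Schwarz inequality and Lemma 3.1,

$$\|\Delta\|_H=\Big\|\sum_ir_ix_if_i\Big\|\ge\frac1{100}\sum_ix_ia_i+\sum_i\xi_ix_i\frac{\langle f_i,\psi\rangle}{100}.$$

Here $\sum_ix_ia_i=\Delta^\top AX\Delta$. The coefficient of $\xi_i$ is deterministic and at most $|x_i|$ in absolute value. By Hoeffding's inequality, the last sum is at least $-\sqrt L\|x\|$ with probability at least $1-e^{-2L}$. ∎

### C.4. Proof of Theorem 4.2(a)

We fix $C_3$ and $C_4$ first and choose $C_0$ last. Let $k$ be the number of uncovered directions. Since $\rho\ge\gamma_*$, the inequality in (2) yields

$$k\le\frac{N\rho^2}L,\qquad\sum_{\rm hinted}\frac1{\lambda_j}\le\frac{2N\rho^4}L,\qquad\sum_{\rm covered}\frac1{\lambda_j^2}\le\frac{2\rho^4}L. \tag{4}$$

The nonzero eigenvalues of $K$ are the $1/\lambda_j$ of the covered directions. Thus $\tau(K)\le3\rho^2$, and $X^\top KX=\Pi_2$. Similarly,

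$$AX=\Pi_1,\qquad AA^\top=\Pi_1M^+\preceq(\rho^2/L)\Pi_1,\qquad\|A\|_F^2\le2N\rho^4/L .$$

**Budget.** If $\Pi_0=\Pi_1=0$, then $H=0$ and no query is made. Otherwise $N\ge L/\rho^2$, by (4) or by the definition of a hinted direction. Then $t^2=C_4L/N\le4C_4/C_0^2\le1$. By Lemma D.2, each probe uses at most $N/2$ queries if $C_4$ is large.

**Homogeneous user.** Let $\Delta=0$. Then $\operatorname{tr}H=\xi^\top B\xi$ with $B=(A^\top A)\circ\Phi\succeq0$. We have $\operatorname{tr}B\le\|A\|_F^2$ and $\|B\|_{\rm op}\le\rho^2/L$. If $A\neq0$, then $N\ge L/\rho^2$, and Lemma D.1 gives

$$\operatorname{tr}H\le C(N\rho^4/L+\rho^2)\le C_3N\rho^4/L$$

with probability at least $1-\delta/4$. Step 2 and each of the two probes also err with probability at most $\delta/4$.

**Heterogeneous user.** Let $\|\Delta\|\ge\gamma$. For $h\sim\mathcal N(0,\Sigma)$ we have

$$\mathbb P(|h^\top\Delta|\ge\|\Delta\|_\Sigma/2)\ge0.6,\qquad\mathbb P(\|h\|^2>4\operatorname{tr}\Sigma)\le1/4 .$$

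By Lemma D.2, the probe for $\Sigma$ therefore raises an alarm with probability at least $1-\delta/4$ whenever

$$\|\Delta\|_\Sigma^2/\operatorname{tr}\Sigma\ge16C_4L/N. \tag{5}$$

For $\Sigma=H$ this holds conditionally on the offline labels. Some $i\in\{0,1,2\}$ satisfies $\|\Pi_i\Delta\|^2\ge C_0^2\rho^2/3$.

- If $i=2$, step 2 separates with probability at least $1-\delta/4$, by Lemma 3.2.
- If $i=0$, then (4) gives $\|\Pi_0\Delta\|^2/k\ge C_0^2L/(3N)$. So (5) holds for $\Sigma=\Pi_0$.
- If $i=1$, Lemma 4.1 gives, with probability at least $1-\delta^2$,
$$\|\Delta\|_H\ge\|\Pi_1\Delta\|^2/100-\rho\|\Pi_1\Delta\|\ge C_0^2\rho^2/600 .$$
Then either step 3 separates, or $\|\Delta\|_H^2/\operatorname{tr}H\ge C_0^4L/(600^2C_3N)$ and (5) holds for $\Sigma=H$.

In each case the error probability is at most $\delta^2+\delta/4\le\delta$. ∎

### C.5. Proofs of Theorem 4.2(b) and Theorem 3.3

Let $\rho=\min\{\gamma_*,1\}/2$, so that $\sum_j1/\mathcal I_j(\rho)>\rho^2/L$. Let $k$ count the uncovered directions at this radius. Suppose a certifier exists with $\gamma\le2c_0\rho$. Write $\mathbb P_\theta$ for the law of its transcript, including its internal randomness.

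**Case 1: $N<2kL/\rho^2$.** For each uncovered $j$, the vector $\theta_0+\gamma q_j$ is a valid alternative. The divergence between two Bernoulli laws whose logits differ by $a$ is at most $a^2/8$. By the chain rule, for $c_0\le1/2$,

$$\frac1k\sum_{j\text{ uncovered}}\mathrm{KL}(\mathbb P_{\theta_0}\|\mathbb P_{\theta_0+\gamma q_j})\le\frac{\gamma^2}8\Big(\frac L{\rho^2}+\frac Nk\Big)\le\frac{3L}8 .$$

Data processing on the event "connect" shows that each divergence is at least $0.9L-\log2\ge L/2$. This is a contradiction.

**Case 2: $N\ge2kL/\rho^2$.** The directions that are not uncovered now contribute more than $\rho^2/(2L)$ to the sum. On these directions choose $0\le v_j\le L/\mathcal I_j(\rho)$ with $\sum_jv_j=\rho^2/2$. Let $S=\alpha\sum_jv_jq_jq_j^\top$ for a small absolute constant $\alpha$. On the unit ball, $w(S)^2=\operatorname{tr}(SMS)$ and $s(S)=\|S\|_{\rm op}$. Hence

$$F(S)^2+Nw(S)^2=\alpha^2\sum_jv_j^2\lambda_j(\lambda_j+N)\le\frac{\alpha^2L}{\rho^2}\sum_jv_j=\frac{\alpha^2L}2 .$$

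Also $Nv_j\le L/(\rho^2\lambda_j)\le1$, so $Ns(S)\le\alpha$.

Lemma D.3 gives $\mathrm{KL}(\bar{\mathbb P}_S\|\mathbb P_{\theta_0})\le C\alpha^2L<L/2$. For small $\alpha$, and then small $c_0$, the trace $\operatorname{tr}S=\alpha\rho^2/2$ lies in $[1200\gamma^2,1/80]$. This contradicts Lemma D.4 and proves Theorem 4.2(b).

For $N=0$, (2) gives $\gamma_*=\gamma_{\rm off}$, which proves the lower bound of Theorem 3.3. Its upper bound follows from Lemma 3.2, since $X^\top KX=I$ and $\tau(K)\le2\gamma_{\rm off}^2$. ∎

### C.6. Proof of Corollary 4.3

**(a)** For every $\rho$,

$$N\max\{1,\rho^2\lambda\}/L\le\mathcal I_j(\rho)\le N(1+\rho^2\lambda)+\rho^2\lambda^2 .$$

The left inequality at $\rho=\gamma/C_0$ and Theorem 4.2(a) give the upper bound. Conversely, if a certifier exists, Theorem 4.2(b) gives $\gamma_*<\rho$ for $\rho=\gamma/c_0$. So $\mathcal I_j(\rho)\ge2d/\rho^2$. For small $c$ we have $\rho^2\lambda^2\le d/\rho^2$, and hence $N(1+\rho^2\lambda)\ge d/\rho^2$.

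**(b)** For the upper bound, discard the log and use (a) with $\lambda=0$. For the lower bound, taking $S$ proportional to $I$ shows that $\gamma_{\rm bl}^2\ge\min\{\sqrt d/\lambda,d/N\}$. Theorem 5.1(b) requires $\gamma_{\rm bl}<\gamma/c_0$. For small $c$ this forces $N\ge c_0^2d/\gamma^2$.

**(c)** Each successive block of $d$ queries is an orthonormal basis. The final Gramian matrix therefore lies between $(\lambda+\lfloor N/d\rfloor)I$ and $(\lambda+\lceil N/d\rceil)I$. The design is independent of the labels, so we may condition on it and treat all data as offline. Theorem 3.3 gives the upper bound. Lemmas D.3 and D.4 with $S=1200\gamma^2I/d$ give $\gamma^2(\lambda+1+N/d)\ge c'\sqrt d$ for an absolute $c'>0$. For small $c$ this is the lower bound.

The last assertion of the corollary is Theorem 3.3. ∎

### C.7. Proof of Theorem 5.1

**Lower bounds.** Take a feasible matrix in (3) with trace $\min\{\gamma_{\mathcal Z}^2,1\}/2$. Let $S$ be $\alpha$ times this matrix, for a small absolute $\alpha$. Lemma D.3 gives $\mathrm{KL}(\bar{\mathbb P}_S\|\mathbb P_{\theta_0})\le C\alpha^2<L/2$. For small $c_0$ this contradicts Lemma D.4.

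For a label-blind learner, build $S$ in the same way from the program for $\gamma_{\rm bl}$. The transcript law factorizes as $\mathbb P_\theta^{\rm off}\otimes\mathbb P_\theta^{\rm act}$. Thus

$$\mathrm{TV}(\bar{\mathbb P}_S,\mathbb P_{\theta_0})\le\mathbb E_\theta\,\mathrm{TV}(\mathbb P_\theta^{\rm act},\mathbb P_{\theta_0}^{\rm act})+\mathrm{TV}(\bar{\mathbb P}_S^{\rm off},\mathbb P_{\theta_0}^{\rm off}).$$

The chain rule gives $\mathbb E_\theta\mathrm{KL}(\mathbb P_{\theta_0}^{\rm act}\|\mathbb P_\theta^{\rm act})\le Ns(S)/8\le\alpha/8$. Lemma D.3 with $N=0$ bounds the offline divergence by $C\alpha^2$. By Pinsker's inequality the total is at most $C\sqrt\alpha<0.71$, again contradicting Lemma D.4.

**Upper bound, step 1: duality.** Let $\|\cdot\|_{\mathcal Z}$ be the norm on $\operatorname{span}\mathcal Z$ whose unit ball is $\operatorname{conv}\mathcal Z$. For a distribution $\mu$ on $\mathcal Z$, put $\Sigma_\mu=\mathbb E_\mu zz^\top$. Let $\mathcal A$ be the set of $d\times m$ matrices with columns in $\operatorname{span}\mathcal Z$ and $\mathbb E\|Ag\|_{\mathcal Z}^2\le1$. Then

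$$F(S)=\max_{K\succeq0,\ \|K\|_F\le1}\operatorname{tr}(SX^\top KX),\qquad s(S)=\max_\mu\operatorname{tr}(S\Sigma_\mu),\qquad w(S)\le k_d\max_{A\in\mathcal A}\operatorname{tr}(SAX).$$

The last bound is Lemma D.5 for the functionals $\langle Sz_i,\cdot\rangle$, with $k_d=C\log(1+d)$.

By homogeneity and (3), $F(S)+Ns(S)+\sqrt Nw(S)\ge\gamma_{\mathcal Z}^{-2}$ whenever $\operatorname{tr}S=1$. Apply the minimax theorem to the bilinear pairing of $S$ with $(K,\Sigma_\mu,A)$, both of which range over compact convex sets. It gives a single triple such that, for all $\Delta$,

$$\Delta^\top X^\top KX\Delta+N\|\Delta\|_{\Sigma_\mu}^2+k_d\sqrt N\,\Delta^\top AX\Delta\ge\|\Delta\|^2/\gamma_{\mathcal Z}^2. \tag{6}$$

**Step 2: offline checks.** Run Algorithm 1 with this $K$, noting that $\tau(K)\le2L$. Separate if it does.

Next, take an independent $\eta\sim\mathcal N(0,\Phi)$ and put $h=\sum_ir_i\eta_iA_i$. Given the labels, $h$ has covariance $H=H(A)$. Let $W^2=\mathbb E_\eta\|h\|_{\mathcal Z}^2$.

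If $\Delta=0$, then $W$ is the norm of $\sum_i\xi_i(\eta_iA_i)$ in the space $L^2(\eta;\|\cdot\|_{\mathcal Z})$. By Lemma D.1(c), for $p\ge2$,

$$(\mathbb EW^p)^{1/p}\le C\sqrt p\,\big(\mathbb E\max_i\eta_i^2\cdot\mathbb E\|Ag\|_{\mathcal Z}^2\big)^{1/2}\le C\sqrt{p\ell}.$$

Markov's inequality with $p=2L$ gives $W\le C_5\ell$ with probability at least $1-\delta^2$. We separate if $W>C_5\ell$.

**Step 3: query distribution.** Otherwise, apply Lemma D.6 to $Ag$ and to $h$. This gives distributions $\mu',\mu''$ on $\mathcal Z$ with $AA^\top\preceq\Sigma_{\mu'}$ and $H\preceq(C_5\ell)^2\Sigma_{\mu''}$. Set $\nu=(\mu+\mu'+\mu'')/3$.

**Step 4: probing at all scales.** Put $\epsilon=C_6\ell^4/N$, with $C_6\ge1$. If $\epsilon>1$, connect. Otherwise let $n_0=\lceil\log_2(2/\epsilon)\rceil$ and $p_j=2^j\epsilon/(4n_0)\le1$. Run $\mathrm{Probe}(\nu,p_j,2^{-j/2},\delta/(4n_0))$ for $j=1,\dots,n_0$, and connect unless some probe raises an alarm.

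Since $1/\epsilon\le N$, Lemma D.2 bounds the total cost by $C\ell^4/\epsilon$, with $C$ independent of $C_6$. This is at most $N$ for large $C_6$. If $\Delta=0$, the total error probability is at most $\delta/4+\delta^2+\delta/4\le\delta$.

Let $x=(z^\top\Delta)^2/16\in[0,1]$. Then

$$\mathbb E_\nu x\le\epsilon/2+\sum_{j=1}^{n_0}2^{1-j}\nu(x>2^{-j}).$$

So if $\|\Delta\|^2_{\Sigma_\nu}\ge16\epsilon$, then $\epsilon\le1$ and some $j$ has $\nu(x>2^{-j})\ge p_j$. That probe raises an alarm with probability at least $1-\delta/4$.

**Step 5: heterogeneous user.** Let $\|\Delta\|\ge\gamma$ and put $\Gamma=\gamma^2/\gamma_{\mathcal Z}^2$. One of the three terms in (6) is at least $\Gamma/3$.

- If it is the first, Lemma 3.2 applies.
- If it is the second, $\|\Delta\|_{\Sigma_\nu}^2\ge\Gamma/(9N)$.
- If it is the third, then outside an event of probability $\delta^2$, either step 2 separates or Lemma 4.1 and step 3 give
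$$\frac\Gamma{300k_d\sqrt N}\le\|\Delta\|_H+\sqrt L\|A^\top\Delta\|\le C\ell\|\Delta\|_{\Sigma_\nu}.$$
In the latter event, $\|\Delta\|^2_{\Sigma_\nu}\ge c\Gamma^2/(\ell^4N)$.

When $\Gamma$ is at least a large multiple of $\ell^4$, the last two cases give $\|\Delta\|^2_{\Sigma_\nu}\ge16\epsilon$, and step 4 separates. This proves (a).

For (b), omit the third term from the duality, so that $A=0$. Then $\nu=\mu$ suffices, and it does not depend on the labels. Making all queries before the offline check gives a label-blind certifier.

**Part (c).** The first inequality is immediate, and the radii coincide when $N=0$. Otherwise let $S$ be feasible for $\gamma_{\rm bl}$. For $z\in\mathcal Z$,

$$z^\top SMSz\le\|S^{1/2}MS^{1/2}\|_{\rm op}\,z^\top Sz\le F(S)s(S)\le1/N .$$

The Gaussian maximal inequality gives $Nw(S)^2\le C\log|\mathcal Z|$. Hence $S/(C\sqrt{\log|\mathcal Z|})$ is feasible in (3). ∎

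### C.8. Proof of Corollary B.1

**Selection.** Let $\rho=\gamma/C\ge\gamma_*$, and let $k\le N\rho^2/L_J$ count the uncovered directions at confidence $\delta_J$. If $k>0$, query each of them $\lfloor N/k\rfloor\ge L_J/(2\rho^2)$ times. The resulting Gramian matrix $G$ satisfies

$$\tfrac{L_J}{2\rho^2}I\preceq G\preceq M+NI .$$

In particular, $\|\hat\theta^j-\theta^j\|\le\sqrt2\rho\le\gamma/4$. Let $p^j$ be the vector of label means that $\hat\theta^j$ predicts on these data, and let $\hat\jmath$ minimize $\|y-p^j\|$.

Suppose $\theta=\theta^j$, so that $\|\mathbb Ey-p^j\|\le\sqrt{L_J}/4$. For $j'\ne j$, the vector $e=p^{j'}-p^j$ satisfies $\|e\|\ge\kappa\|\hat\theta^{j'}-\hat\theta^j\|_G>3\sqrt{L_J}$ when $C$ is large. By Hoeffding's inequality, with probability at least $1-\delta_J^2$,

$$\|y-p^{j'}\|^2-\|y-p^j\|^2=\|e\|^2-2\langle y-p^j,e\rangle\ge\|e\|^2-\tfrac52\sqrt{L_J}\|e\|>0 .$$

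So $\hat\jmath=j$ with probability at least $1-\delta/2$.

**Certification.** Run Algorithm 2 on the original log with $N$ fresh queries, reference $\hat\theta^{\hat\jmath}$, gap $\gamma/2$ and confidence $\delta_J^3$. This is allowed because, by (2), tripling $L$ increases $\gamma_*$ by at most a factor $\sqrt3$. For the analysis, imagine performing this run for every $j$.

A new user is connected by one of these runs with probability at most $J\delta_J^3\le\delta$.

For a member of cluster $j$, compare run $j$ under $\theta^j$ and under $\hat\theta^j$. A label whose logit is shifted by $a$ has a likelihood ratio with conditional second moment at most $1+a^2/(16\kappa)\le e^{a^2}$. The squared shifts always sum to at most $\|\hat\theta^j-\theta^j\|^2_{M+NI}\le L_J$. So the full likelihood ratio has second moment at most $e^{L_J}$. By Cauchy–Schwarz, run $j$ separates with probability at most $(\delta_J^3e^{L_J})^{1/2}=\delta_J\le\delta/2$. ∎

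## D. Technical Lemmas

**Lemma D.1 (Standard inequalities).** *Let $\xi_i$ be independent and centered, each supported in an interval of length 1. Let $\varepsilon_i$ be independent random signs, and let $x\ge1$.*

*(a) (Hoeffding) $\mathbb P(v^\top\xi>\sqrt x\|v\|)\le e^{-2x}$.*

*(b) (Hanson–Wright) For symmetric $B$, with probability at least $1-2e^{-x}$,*
$$|\xi^\top B\xi-\mathbb E\xi^\top B\xi|\le C(\sqrt x\|B\|_F+x\|B\|_{\rm op}).$$
*For $B\succeq0$, this implies $\xi^\top B\xi\le C(\operatorname{tr}B+x\|B\|_{\rm op})$.*

*(c) (Symmetrization, Kahane's inequality and contraction) For vectors $v_i$ in a seminormed space, scalars $\beta_i$ and $p\ge2$,*
$$\Big(\mathbb E\big\|\textstyle\sum\xi_iv_i\big\|^p\Big)^{1/p}\le C\sqrt p\,\Big(\mathbb E\big\|\sum\varepsilon_iv_i\big\|^2\Big)^{1/2},\qquad\mathbb E\big\|\sum\varepsilon_i\beta_iv_i\big\|^2\le\frac\pi2\max_i\beta_i^2\;\mathbb E\big\|\sum g_iv_i\big\|^2 .$$

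See Rudelson & Vershynin (2013) for (b), and Chapters 4 and 6 of Ledoux & Talagrand (1991) for (c).

**Lemma D.2 (Probe).** *Let $p,t\in(0,1]$ and $\delta'\le1/2$. Probe uses at most $C\log(1/\delta')\log(2/p)/(pt^2)$ queries. It raises an alarm with probability at most $\delta'$ if $\Delta=0$, and with probability at least $1-\delta'$ if $\nu(|z^\top\Delta|\ge t)\ge p$.*

*Proof.* The query count follows from the definition. By Hoeffding's inequality, each empirical mean is within $\kappa t/4$ of its expectation with probability at least $1-p/8$. If $|z^\top\Delta|\ge t$, that expectation differs from $\sigma(\theta_0^\top z)$ by at least $\kappa t$. The flags are therefore independent, with probability at most $p/8$ in the first case and at least $7p/8$ in the second. Chernoff's bound makes both error probabilities at most $e^{-cRp}\le\delta'$. ∎

For $S\succeq0$, let $\bar{\mathbb P}_S$ be the mixture of $\mathbb P_{\theta_0+\Delta}$ over $\Delta\sim\mathcal N(0,S)$. The label model makes sense for every $\theta\in\mathbb R^d$, so this is well defined.

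**Lemma D.3 (Information in a hybrid experiment).** *For every adaptive learner with at most $N$ queries from $\mathcal Z$,*

$$\mathrm{KL}(\bar{\mathbb P}_S\|\mathbb P_{\theta_0})\le C\big(F(S)^2+Nw(S)^2+N^2s(S)^2\big).$$

*Proof.* Condition on the learner's randomness, and pad the run to exactly $N$ queries. Index all comparisons by $n\le m+N$, with the offline ones first. Let $\mathbb E_n$ be the conditional expectation under the mixture given all labels before the $n$-th. These labels determine $z_n$. Define the score

$$U_n=\sum_{i<n}\big(y_i-\sigma(\theta^\top z_i)\big)z_i .$$

Write $\Delta=S^{1/2}g$. The log-posterior of $g$ is $-\|g\|^2/2$ plus a concave function, and its gradient is $-g+S^{1/2}U_n$. This gradient has posterior mean zero, by integration by parts. The inequality of Brascamp & Lieb (1976) says that such a density has covariance at most $I$. Hence

$$\mathbb E_n\Delta=S\,\mathbb E_nU_n,\qquad\operatorname{Var}_n(z_n^\top\Delta)\le z_n^\top Sz_n .$$

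Expand $\sigma$ around the posterior mean, using $|\sigma'|,|\sigma''|\le1$:

$$|\mathbb E_n\sigma(\theta^\top z_n)-\sigma(\theta_0^\top z_n)|\le|\mathbb E_n z_n^\top SU_n|+z_n^\top Sz_n .$$

The divergence of $\mathrm{Bernoulli}(\bar p)$ from $\mathrm{Bernoulli}(p)$ is at most $(\bar p-p)^2/(p(1-p))$, and here $p(1-p)\ge\kappa$. The chain rule and Jensen's inequality give

$$\mathrm{KL}(\bar{\mathbb P}_S\|\mathbb P_{\theta_0})\le\frac2\kappa\sum_n\mathbb E\big[(z_n^\top SU_n)^2+(z_n^\top Sz_n)^2\big].$$

Given $\Delta$, the increments of $U_n$ are martingale differences. For $n\le m$ the design is fixed, so these terms of the sum total at most $\sum_{i\le n\le m}(z_n^\top Sz_i)^2\le F(S)^2$.

For $n>m$, split $U_n=U^{\rm off}+U_n^{\rm act}$. Apply Lemma D.1(c), conditionally on $\Delta$, to the seminorm $x\mapsto\max_{z\in\mathcal Z}|z^\top Sx|$:

$$\mathbb E(z_n^\top SU^{\rm off})^2\le\mathbb E\max_{z\in\mathcal Z}(z^\top SU^{\rm off})^2\le Cw(S)^2 .$$

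By Cauchy–Schwarz and orthogonality of the increments,

$$\mathbb E(z_n^\top SU_n^{\rm act})^2\le s(S)\,\mathbb E\|U_n^{\rm act}\|_S^2\le Ns(S)^2 .$$

Finally, $(z_n^\top Sz_n)^2\le s(S)^2$. Summing over the $N$ active rounds completes the proof. ∎

**Lemma D.4 (Gaussian alternatives).** *Let $\|\theta_0\|\le1/2$ and $1200\gamma^2\le\operatorname{tr}S\le1/80$. Every $(\gamma,\delta)$-certifier satisfies $\mathrm{TV}(\bar{\mathbb P}_S,\mathbb P_{\theta_0})\ge0.71$ and $\mathrm{KL}(\bar{\mathbb P}_S\|\mathbb P_{\theta_0})\ge L/2$.*

*Proof.* By Markov's inequality, $\mathbb P(\|\Delta\|>1/2)\le0.05$. The variable $V=\|\Delta\|^2/\operatorname{tr}S$ is a convex combination of independent $\chi_1^2$ variables, so $\mathbb Ee^{-600V}\le1201^{-1/2}$. Thus $\mathbb P(V\le1/1200)\le\sqrt{e/1201}<0.05$.

So $\theta$ is a valid alternative with probability at least $0.9$. The certifier therefore separates with probability at least $0.81$ under $\bar{\mathbb P}_S$, and with probability at most $\delta$ under $\mathbb P_{\theta_0}$. This gives the first claim. Data processing gives $\mathrm{KL}\ge0.81L-\log2\ge L/2$, since $L\ge\log10$. ∎

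**Lemma D.5 (K-convexity; Pisier, 1989, Chapters 2–3).** *Let $E$ be a normed space of dimension at most $d$, and let $x_1^*,\dots,x_m^*\in E^*$. Then*

$$\Big(\mathbb E\big\|\textstyle\sum g_ix_i^*\big\|_{E^*}^2\Big)^{1/2}\le C\log(1+d)\,\max\Big\{\sum x_i^*(x_i):\ x_i\in E,\ \mathbb E\big\|\sum g_ix_i\big\|_E^2\le1\Big\}.$$

**Lemma D.6 (From a random vector to a design).** *If $h\in\operatorname{span}\mathcal Z$ is a random vector with $\mathbb E\|h\|_{\mathcal Z}^2\le W^2$, then some distribution $\mu$ on $\mathcal Z$ satisfies $\mathbb Ehh^\top\preceq W^2\Sigma_\mu$.*

*Proof.* For $S\succeq0$, convexity gives $h^\top Sh\le\|h\|_{\mathcal Z}^2\,s(S)$. So $\max_\mu\operatorname{tr}\big(S(W^2\Sigma_\mu-\mathbb Ehh^\top)\big)\ge0$ for every $S\succeq0$ of trace one. By the minimax theorem, one $\mu$ works for all such $S$. ∎
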